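\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}

\title[Stabilization with an arbitrary nonlocal condition]{A necessary and sufficient condition for exponential stabilization of the 1-D heat equation with nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $y_t=y''+cy$ on an interval, with $c$ constant and two Stieltjes integral boundary conditions. One is prescribed, nonzero and otherwise arbitrary; the other is the controller. For each $\rho$ we give an explicit necessary and sufficient condition for the existence of a controller that makes the problem well-posed in $L^2$, with the bound $Ce^{-\rho t}$. We assume neither a basis of eigenfunctions nor a well-posed uncontrolled problem. We also determine when the closed-loop semigroup can be made analytic with growth bound below $-\rho$. In that case, for $\rho\ge0$, our controller locally stabilizes in $L^2$ the semilinear equation with a locally Lipschitz nonlinearity of power type $1<m\le5$.
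\end{abstract}
\maketitle

\section{Introduction of the problem}

Let $c\in\R$. We study the problem
\begin{equation}\label{eq}
\left\{\begin{array}{l}
y_t-y''-cy=f(t,x,y),\quad t>0,\ x\in(0,\pi),\\[4pt]
b(y):=\int_0^\pi[y\,dh_1+y'\,dh_2]=0,\\[4pt]
\ell(y):=\int_0^\pi[y\,dh_3+y'\,dh_4]=0,\\[4pt]
y(0,\cdot)=y_o\in L^2(0,\pi).
\end{array}\right.
\end{equation}
The $h_i$ are real functions of bounded variation, and $dh_i$ is understood as a measure on the closed interval. The real function $f$ is measurable and satisfies, for some $1<m\le5$,
\begin{equation}\label{f}
f(t,x,0)=0,\qquad |f(t,x,y)-f(t,x,\tilde y)|\le C(|y|+|\tilde y|)^{m-1}|y-\tilde y|.
\end{equation}

Munteanu \cite{M1} asked the following question. Given $h_3,h_4$, can one choose $h_1,h_2$ so that \eqref{eq} is well-posed and
\begin{equation}\label{decay}
\|y(t)\|_{L^2}\le Ce^{-\rho t}\|y_o\|_{L^2},\quad t\ge0\,?
\end{equation}
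His main theorems concern $\ell(y)=y'(0)+y'(\pi)+\alpha y(\pi)$ with $\alpha>0$. They use a Riesz basis built from explicitly known eigenfunctions. Three further examples are sketched there, and an input delay is added in \cite{M2}.

The general stabilization results that we know begin with a given semigroup. For analytic semigroups there is the spectral decomposition method, with Fattorini's criterion as the controllability test \cite{T,BT}. Recent constructions treat operators with a Riesz basis of eigenvectors \cite{BH} or separated boundary conditions \cite{XZ,XXZ}, and frequency-domain tests are studied in \cite{KWY}. Generation by a given set of nonlocal or non-self-adjoint conditions is examined in \cite{DM,ABE,HM}. For a general $\ell$, however, no semigroup is available at the outset. There may be no $b$ for which the problem is well-posed. Such a $b$ may also exist while every two-point condition fails, or while no closed loop is analytic.

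We answer the question for the linear equation, for every $\ell\ne0$ and every $\rho\in\R$. By Theorem \ref{t1} there are exactly two obstructions. The first consists of eigenvalues that no controller moves. The second is the failure of a high-frequency inequality for the values of $\ell$ on exponentials. When neither occurs, one may take $h_2\equiv0$ and $h_1$ absolutely continuous. Theorem \ref{t2} characterizes the $\ell$ that admit an analytic closed loop with growth bound below $-\rho$. For these $\ell$ and $\rho\ge0$ it proves \eqref{decay} for the semilinear equation with small data. The case treated in \cite{M1} is recovered, with a controller of the same form, for all real $\alpha\neq0$.

The nonlinear theorem in \cite{M1} is stated under the sole assumption $|f|\le C|y|^m$, $m>0$. For $m\le1$ such a term is not a higher-order perturbation, and $m=5$ is the scaling-critical exponent for $L^2$. We make no claim outside \eqref{f}.

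The main new step is the construction of $b$ at high frequencies. We solve a corona-type problem whose data may degenerate at the boundary, and realize the solution approximately as a Laplace transform. We borrow H\"ormander's $\bar\partial$ method \cite{H}, the generation theorem of Gomilko \cite{G} and Shi and Feng \cite{SF}, the classical idea of shifting finitely many poles \cite{T}, and Weissler's fixed point scheme \cite{W}.

\section{Stabilization of the equation \eqref{eq}}

The norm and scalar product of the complex space $L^2(0,\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_p$ is the $L^p$ norm. Elements of $L^2(0,\pi)$ are extended by zero to $\R$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with positive constants. The product $a\cdot a'$ in $\mathbb C^2$ is bilinear.

A \emph{condition} is a nonzero real bounded linear functional $n$ on $H^2(0,\pi)$. The nonzero functionals in \eqref{eq} are of this kind. From now on $\ell$ is an arbitrary condition. We regard a condition also as an element of $H^{-2}(\R)$ supported in $[0,\pi]$, with Fourier transform $\hat n(\xi)=n(e^{-i\xi x})$.

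We first deal with $f=0$. Put $Ly=y''+cy$, and let $\A_b$ be $L$ on the domain
$$\mathcal D(\A_b)=\{y\in H^2(0,\pi):\ \ell(y)=b(y)=0\}.$$
Write $R_b(\lambda)=(\lambda-\A_b)^{-1}$. We call $b$ a \emph{$\rho$-stabilizer} if $\A_b$ generates a $C_0$-semigroup on $L^2(0,\pi)$ with $\|e^{t\A_b}\|\le Ce^{-\rho t}$. Throughout,
$$\Pi=\{\Re\lambda>-\rho\},\qquad \sigma=\Re\lambda+\rho,\qquad \lambda=c+z^2\ \ (\Re z\ge0),\qquad r=|z|.$$
``Large'' refers to the modulus. For large $\lambda\in\overline\Pi$ we have $|\arg z|\le\pi/3$.

Let $\varphi_\lambda=\cosh zx$ and $\psi_\lambda=z^{-1}\sinh zx$, and define the entire functions
$$F(\lambda)=(\ell(\varphi_\lambda),\ell(\psi_\lambda)),\quad
\Phi_\lambda=\ell(\psi_\lambda)\varphi_\lambda-\ell(\varphi_\lambda)\psi_\lambda,\quad
\Delta_b(\lambda)=b(\Phi_\lambda).$$
Since $\hat\ell\not\equiv0$, we have $F\not\equiv0$. The zeros of $\Delta_b$ are the eigenvalues of $\A_b$. Elsewhere the resolvent exists, and Cramer's rule gives
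\begin{equation}\label{cramer}
\|R_b(\lambda)\|\lesssim|\Delta_b(\lambda)|^{-1}\quad\text{on bounded sets.}
\end{equation}
A zero of $F$ is an eigenvalue for every $b$. We call it a \emph{fixed mode}.

For large $z$ we use the solutions $e_0=e^{-zx}$ and $e_1=e^{-z(\pi-x)}$. For a condition $n$ put
$$G^n(z)=(n(e_0),n(e_1)),\qquad
W_n(r)=\Big(\int_\R\frac{|\hat n(\xi)|^2}{(r^2+\xi^2)^2}\,d\xi\Big)^{1/2}.$$
Note that $W_n$ decreases and $r^2W_n$ increases. Our criteria are the following.
\begin{itemize}
\item[$(F_\rho)$] $F$ has no zero in $\Pi$, and its zeros on $\partial\Pi$ are simple.
\item[$(K_\rho)$] $|G^\ell(z)|\gtrsim\sigma\, r^{-1/2}W_\ell(r)$ for all large $\lambda\in\Pi$.
\item[$(P)$] $|G^\ell(z)|\gtrsim r^{3/2}W_\ell(r)$ for all large $z$ with $|\arg z|\le\pi/4$.
\end{itemize}

Let $E_z(x)=e^{-z|x|}/(2z)$, whose Fourier transform is $(z^2+\xi^2)^{-1}$. For $|\arg z|\le\pi/3$ we have $|z^2+\xi^2|\asymp r^2+\xi^2$. Hence
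\begin{equation}\label{pot}
\begin{gathered}
\|E_z*g\|\lesssim r^{-2}\|g\|,\qquad n(E_z*g)=\int g\,(E_z*n)\,dx,\\
\|E_z*n\|_{L^2(\R)}\asymp W_n(r).
\end{gathered}
\end{equation}
The function $E_z*n$ equals $n(e_0)e^{zx}/(2z)$ for $x<0$ and $n(e_1)e^{-z(x-\pi)}/(2z)$ for $x>\pi$. Therefore
\begin{equation}\label{tail}
r^{-3/2}|G^n(z)|\asymp\|E_z*n\|_{L^2(\R\setminus[0,\pi])}\lesssim W_n(r).
\end{equation}
Thus $(P)$ says that a fixed proportion of the mass of $E_z*\ell$ lies outside the interval.

Set
$$D_b(z)=b(e_0)\ell(e_1)-b(e_1)\ell(e_0)=2ze^{-\pi z}\Delta_b(\lambda).$$
We say that $b$ is \emph{adapted} if $r^2W_b(r)\to\infty$ as $r\to\infty$ and
\begin{equation}\label{adapt}
|D_b(z)|\gtrsim r^{3/2}W_b(r)\,|G^\ell(z)|\quad\text{for all large }\lambda\in\Pi.
\end{equation}
We shall construct an adapted condition and then correct finitely many eigenvalues. The first step rests on a lemma in the half-strips
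$$\Sigma(s_0,\eta)=\{\Re s>s_0,\ |\Im s|<\pi/2+\eta\}.$$
We write $d(s)=\pi/2-|\Im s|$.

\begin{lemma}\label{l1}
Let $Q:\Sigma(s_0,\frac14)\to\mathbb C^2$ be bounded, holomorphic and real on the real axis, with $|Q(s)|\ge\varepsilon d(s)$ for some $\varepsilon>0$. Then there exist $\eta>0$, a bounded holomorphic $a:\Sigma(s_0+1,\eta)\to\mathbb C^2$ that is real on the real axis, and a possibly empty set $\Omega\subset\{\pi/2\le|\Im s|\le\pi\}$ whose points have mutual distances bounded below, such that
\begin{equation}\label{div}
|a(s)\cdot Q(s)|\asymp|Q(s)|\asymp\min\{1,\dist(s,\Omega)\}\quad\text{on }\Sigma(s_0+1,0).
\end{equation}
\end{lemma}

\begin{proof}
The derivatives $Q'$ and $Q''$ are bounded on $\Sigma(s_0+\frac12,\frac18)$. For small $\eta$ let $\Sigma=\Sigma(s_0+1,\eta)$ and $\mathcal E=\{s\in\Sigma:|Q(s)|<\eta\}$.

\emph{Local step.} In this step the constants do not depend on $\eta$ or on the point $s_*\in\mathcal E$. We have $-\eta<d(s_*)<\eta/\varepsilon$, and by symmetry we may assume $\Im s_*>0$. Taylor's formula for $Q(s_*-i\sqrt\eta)$ gives
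$$\varepsilon(\sqrt\eta-\eta)\le\sqrt\eta\,|Q'(s_*)|+C\eta.$$
So, for small $\eta$, one component $u$ of $Q$ has $|u'(s_*)|\ge\varepsilon/2$. Let $v$ be the other component. Fix $\delta\le1/16$, independent of $\eta$ and $s_*$, such that $|u'-u'(s_*)|\le\varepsilon/4$ on the disc $\mathbb D=\mathbb D(s_*,\delta)$. Then
$$|u(s)-u(s')|\ge\tfrac\varepsilon4|s-s'|\quad\text{on }\mathbb D.$$
In particular $\mathcal E\cap\mathbb D\subset\mathbb D(s_*,8\eta/\varepsilon)$. By Rouch\'e's theorem, $u$ has a zero $\omega^0$ within $4\eta/\varepsilon$ of $s_*$. Put
$$\vartheta=|v(\omega^0)|=|Q(\omega^0)|\le C\eta,\qquad \omega=\omega^0+i(1+1/\varepsilon)\vartheta .$$

The quotients $(s-\omega^0)/u$ and $(v-v(\omega^0))/u$ are holomorphic and uniformly bounded on $\mathbb D$. Hence both $s-\omega^0$ and the constant $\vartheta$ are combinations of $u$ and $v$ with uniformly bounded holomorphic coefficients. It follows that
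\begin{equation}\label{loc1}
s-\omega=a^*(s)\cdot Q(s)\quad\text{on }\mathbb D,
\end{equation}
with $a^*$ holomorphic and uniformly bounded. Since $d(\omega^0)\le\vartheta/\varepsilon$, we have $d(\omega)\le-\vartheta$. Thus $|s-\omega|\ge\vartheta$ when $d(s)\ge0$, and
\begin{equation}\label{loc2}
|Q(s)|\lesssim|s-\omega^0|+\vartheta\lesssim|s-\omega|\quad\text{for }s\in\mathbb D,\ d(s)\ge0.
\end{equation}

\emph{Global step.} Fix $\eta$ so small that $8\eta/\varepsilon$ and $|\omega-s_*|$ are at most $\delta/8$. Take a maximal $\delta$-separated subset of $\mathcal E\cap\{\Im s>0\}$, perform the local step at each of its points, and add the complex conjugate data. This yields centres $s_k$, points $\omega_k$ and vectors $a^*_k$. The discs $\mathbb D(s_k,\delta/2)$ are disjoint, and the discs $\mathbb D(s_k,\delta/8)$ cover $\mathcal E$. Define
$$\Omega=\{\omega_k\},\qquad B(s)=\prod_k\tanh\frac{\omega_k-s}{4}.$$
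The real parts of the $\omega_k$ are bounded below, and each unit interval contains a bounded number of them. Also $\tanh(\zeta/4)=\pm1+O(e^{-|\Re\zeta|/2})$ as $\Re\zeta\to\pm\infty$. So the product converges, is real on the real axis, and satisfies $|B|\asymp\min\{1,\dist(\cdot,\Omega)\}$ on $\Sigma$. By \eqref{loc2} and the boundedness of $Q$, we have $|Q|\lesssim|B|$ on $\Sigma(s_0+1,0)$. It therefore suffices to solve $a\cdot Q=B$.

Let $\chi_k$ be translates of one smooth cut-off, equal to $1$ on $\mathbb D(s_k,\delta/4)$ and supported in $\mathbb D(s_k,\delta/2)$. On $\Sigma$ put
$$\tilde a=\sum_k\chi_k\frac{B}{s-\omega_k}\,a^*_k+\Big(1-\sum_k\chi_k\Big)\frac{B\,\overline Q}{|Q|^2}.$$
By \eqref{loc1}, $\tilde a\cdot Q=B$. Both $\tilde a$ and $\bar\partial\tilde a$ are bounded, and $\bar\partial\tilde a$ vanishes where $|Q|<\eta$. Since $Q\cdot\bar\partial\tilde a=0$, we can write $\bar\partial\tilde a=hQ^\perp$, where $(Q_0,Q_1)^\perp=(Q_1,-Q_0)$ and $h$ is bounded. The kernel $e^{-s^2}/(\pi s)$ is a fundamental solution of $\bar\partial$ and is integrable on horizontal strips. Its convolution $h^\sharp$ with $h\mathbf 1_\Sigma$ is thus bounded on $\Sigma$. Then $a=\tilde a-h^\sharp Q^\perp$ is bounded and holomorphic, and $a\cdot Q=B$. Finally, replace $a(s)$ by $\frac12(a(s)+\overline{a(\bar s)})$.
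\end{proof}

To apply the lemma we normalize $G^\ell$. The function $\phi(t)=\log(e^{3t/4}W_\ell(e^{t/2}))$ is Lipschitz on $\R$, by the monotonicity of $W_\ell$ and $r^2W_\ell$. Hence the entire function
$$U(s)=\exp\Big(\pi^{-1/2}\int_\R e^{-(s-t)^2}\phi(t)\,dt\Big)$$
satisfies $|U(s)|\asymp e^{\phi(\Re s)}$ on horizontal strips. Put $\lambda+\rho=e^s$ and
\begin{equation}\label{Q}
Q(s)=\frac{G^\ell(z)}{U(s)},\qquad\text{so that}\qquad |Q(s)|\asymp\frac{|G^\ell(z)|}{r^{3/2}W_\ell(r)}.
\end{equation}
For large $s_0$ we have $|\arg z|\le\pi/3$ on $\Sigma(s_0,\frac14)$, and $Q$ is bounded there by \eqref{tail}. Since $\sigma/r^2\asymp\cos\Im s\asymp d(s)$ for large $\lambda\in\Pi$, condition $(K_\rho)$ is exactly the hypothesis of Lemma \ref{l1}.

\begin{lemma}\label{l2}
If $(K_\rho)$ holds, there is an adapted condition $b_0(y)=\int_0^\pi ky\,dx$ with $|k(x)|\lesssim(x(\pi-x))^{-3/4}$.
\end{lemma}

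\begin{proof}
Take $a=(a_0,a_1)$ from Lemma \ref{l1}, and put $A_0(t)=a_1(2t)$ and $A_1(t)=-a_0(2t)$. Let $H_\kappa(t)=(4\pi\kappa)^{-1/2}e^{-t^2/(4\kappa)}$. Fix a large $t_1$ and define the entire functions
$$\tilde A_j(t)=\int_{t_1}^\infty H_\kappa(t-\tau)A_j(\tau)\,d\tau .$$
For $|\Im t|\le\pi/4+\eta/4$, move the path to the half-line $t_1+i\Im t+\R_+$. The contribution of the vertical segment tends to $0$ as $\Re t\to\infty$. Since $A_j'$ is bounded on these half-lines, we obtain, uniformly in $\Im t$,
$$|\tilde A_j(t)-A_j(t)|\le C\sqrt\kappa+o(1)\qquad(\Re t\to\infty),$$
with $C$ independent of $\kappa$.

The function $K(t)=\exp(t/4-e^t)$ has Fourier transform $\Gamma(\frac14-i\xi)$. By Stirling's formula, $e^{-\kappa\xi^2}/\Gamma(\frac14-i\xi)$ is a Schwartz function. So $H_\kappa=K*N$ for a real Schwartz function $N$. The functions $v_j=N*(A_j\mathbf 1_{[t_1,\infty)})$ are real and bounded, and $K*v_j=\tilde A_j$ on $\R$. The substitution $x=e^{-\tau}$ gives
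$$\int_0^\infty x^{-3/4}v_j(-\log x)\,e^{-zx}\,dx=z^{-1/4}\tilde A_j(\log z)$$
for $z>0$, and hence for $\Re z>0$. We take
$$k(x)=x^{-3/4}v_0(-\log x)+(\pi-x)^{-3/4}v_1(-\log(\pi-x)).$$
Then $b_0(e_j)=z^{-1/4}\tilde A_j(\log z)+O(1/r)$. Since $2\log z-s\to0$, we get for large $\lambda\in\Pi$
$$|z^{1/4}D_{b_0}(z)-a(s)\cdot G^\ell(z)|\le(C\sqrt\kappa+o(1))\,|G^\ell(z)|.$$
If $\kappa$ is small, \eqref{div} yields $|D_{b_0}|\gtrsim r^{-1/4}|G^\ell|$.

It remains to show that $W_{b_0}\asymp r^{-7/4}$. The last inequality gives $|G^{b_0}(r)|\gtrsim r^{-1/4}$, and the lower bound follows from \eqref{tail}. The upper bound follows from \eqref{pot} by scaling, because $E_1*|x|^{-3/4}\in L^2(\R)$.
\end{proof}

We now describe the finite-dimensional part of the controller. Let $b_0$ be any adapted condition. Choose an entire function $\Theta$, real on $\R$, with the same zeros and multiplicities as $F$. Then $\Psi_\lambda=\Phi_\lambda/\Theta(\lambda)$ is entire in $\lambda$ and is never the zero function. Put $\Lambda(\lambda)=b_0(\Psi_\lambda)$. By \eqref{adapt}, $|\Delta_{b_0}|\gtrsim|F|$ on each bounded subset of $\Pi$ lying outside a fixed disc. Hence $\Lambda$ has finitely many zeros in $\overline\Pi$.

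Let $P_0$ be the real monic polynomial with these zeros, counted with multiplicity. Let $P_1$ be any real monic polynomial of the same degree with no zero in $\overline\Pi$. Choose $\nu(y)=y(0)+\tau y'(0)$, $\tau\in\R$, so that $\nu(\Psi_\mu)\ne0$ at the zeros of $P_0$; this excludes finitely many $\tau$. Define $w\in L^2(0,\pi)$ and $b$ by
\begin{equation}\label{w}
\begin{gathered}
\langle y,w\rangle=\frac1{2\pi i}\oint\Big(1-\frac{P_1(\mu)}{P_0(\mu)}\Big)\frac{\Lambda(\mu)}{\nu(\Psi_\mu)}\,\nu(R_{b_0}(\mu)y)\,d\mu,\\
b(y)=b_0(y)-\langle y,w\rangle .
\end{gathered}
\end{equation}
The contour consists of small circles around the zeros of $P_0$. By conjugation symmetry, $w$ is real. The scalar factor in front of $\nu(R_{b_0}(\mu)y)$ is holomorphic inside the circles. So $\langle y,w\rangle$ depends only on a finite-dimensional spectral projection of $y$.

\begin{lemma}\label{l3}
The condition $b$ in \eqref{w} is adapted, and $\Delta_b=\Delta_{b_0}P_1/P_0$. Consequently, $\Delta_b$ and $F$ have the same zeros in $\overline\Pi$, with the same multiplicities.
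\end{lemma}

\begin{proof}
We have $W_w\lesssim r^{-2}=o(W_{b_0})$. By \eqref{tail}, $|D_b-D_{b_0}|\lesssim r^{3/2}W_w|G^\ell|$. So $b$ is adapted. Next,
$$R_{b_0}(\mu)\Psi_\lambda=\frac1{\mu-\lambda}\Big(\Psi_\lambda-\frac{\Lambda(\lambda)}{\Lambda(\mu)}\Psi_\mu\Big),$$
because the right side is annihilated by $\ell$ and $b_0$ and is mapped to $\Psi_\lambda$ by $\mu-L$. Insert this in \eqref{w}, with $\lambda$ outside the circles. The first term gives a holomorphic integrand and contributes nothing. Since $1-P_1/P_0$ vanishes at infinity, the second term gives
$$\langle\Psi_\lambda,w\rangle=-\frac{\Lambda(\lambda)}{2\pi i}\oint\frac{1-P_1(\mu)/P_0(\mu)}{\mu-\lambda}\,d\mu=\Lambda(\lambda)\Big(1-\frac{P_1(\lambda)}{P_0(\lambda)}\Big).$$
Thus $b(\Psi_\lambda)=\Lambda P_1/P_0$, for all $\lambda$ by analytic continuation. This function has no zero in $\overline\Pi$. Multiplying by $\Theta$ finishes the proof.
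\end{proof}

The last lemma lets us sum estimates over dyadic scales. Put $Z_j=\{2^j\le|z|<2^{j+1},\ |\arg z|\le\pi/3\}$.

\begin{lemma}\label{l4}
Let $n$ be a condition with $|G^n(r)|\gtrsim r^{3/2}W_n(r)$ for large real $r$. Then, for $g\in L^2(0,\pi)$,
\begin{equation}\label{bessel}
\sum_{j\ge0}\ \sup_{z\in Z_j}\frac{|n(E_z*g)|^2}{W_n(|z|)^2}\lesssim\|g\|^2 .
\end{equation}
Moreover, for every $p<2$ sufficiently close to $2$,
\begin{equation}\label{lp}
|n(E_r*g)|\lesssim r^{1/p-1/2}\,W_n(r)\,\|g\|_p,\qquad r\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Write $W=W_n$ and $V=r^2W$. Consider the unit vectors $\sqrt{2r}e^{rx}\mathbf 1_{x<0}$ and $\sqrt{2r}e^{-r(x-\pi)}\mathbf 1_{x>\pi}$ of $L^2(\R)$. By hypothesis, the scalar product of one of them with $E_r*n$ has modulus $\gtrsim W(r)$. Their Fourier transforms have squared modulus $2r/(r^2+\xi^2)$, whose integral outside $J=\{r/M\le|\xi|\le Mr\}$ is $O(1/M)$. Fix $M$ large. By the Plancherel theorem and the Cauchy--Schwarz inequality, $J$ carries a fixed proportion of the integral defining $W(r)^2$.

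Passing from $W(r)^2$ to $W(2r)^2$, and from $V(r)^2$ to $V(r/2)^2$, multiplies the integrand by
$$\Big(\frac{r^2+\xi^2}{4r^2+\xi^2}\Big)^2\quad\text{and}\quad\Big(\frac{r^2+\xi^2}{r^2+4\xi^2}\Big)^2,$$
respectively. Both factors are at most $1$, and at most $(M^2+1)^2/(M^2+4)^2$ on $J$. So there is $\beta>0$ such that
$$W(2r)\le2^{-\beta}W(r),\qquad V(r/2)\le2^{-\beta}V(r)\qquad\text{for large }r.$$

Let $I_0=\{|\xi|<2\}$ and $I_i=\{2^i\le|\xi|<2^{i+1}\}$ for $i\ge1$. Then $\|\hat n\|_{L^2(I_i)}\lesssim V(2^i)$. For $z\in Z_j$ we obtain
$$|n(E_z*g)|\lesssim\sum_i\frac{V(2^i)}{4^j+4^i}\|\hat g\|_{L^2(I_i)}\lesssim W(2^j)\sum_i2^{-\beta|i-j|}\|\hat g\|_{L^2(I_i)}.$$
Young's inequality for sequences gives \eqref{bessel}. By the H\"older and Hausdorff--Young inequalities, $\|\hat g\|_{L^2(I_i)}\lesssim2^{i(1/p-1/2)}\|g\|_p$. This gives \eqref{lp} when $1/p-1/2<\beta$.
\end{proof}

We can now settle the linear problem. Statement (ii) below is a Hautus-type test, similar in form to the one proposed by Russell and Weiss \cite{RW} for exact observability.

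\begin{theorem}\label{t1}
Let $\ell$ be any condition and let $c,\rho\in\R$. The following are equivalent.
\begin{itemize}
\item[(i)] There exists a $\rho$-stabilizer.
\item[(ii)] There is $C$ such that, for all $\lambda\in\Pi$ and $g\in L^2(0,\pi)$, the problem $(\lambda-L)y=g$, $\ell(y)=0$ has a solution $y\in H^2(0,\pi)$ with $\|y\|\le C\|g\|/(\Re\lambda+\rho)$.
\item[(iii)] $(F_\rho)$ and $(K_\rho)$ hold.
\end{itemize}
In this case \eqref{w} defines a $\rho$-stabilizer for every adapted $b_0$. In particular, one can take $h_2\equiv0$ and $h_1(x)=\int_0^x(k-w)\,d\xi$, with $k$ from Lemma \ref{l2}.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take $y=R_b(\lambda)g$.

(ii)$\Rightarrow$(iii). Let $T_\lambda g$ be the solution of $(\lambda-L)y=g$ with zero Cauchy data at $0$. The solution in (ii) is $y(0)\varphi_\lambda+y'(0)\psi_\lambda+T_\lambda g$. On bounded subsets of $\Pi$ we have $|y(0)|+|y'(0)|\lesssim\|g\|/\sigma$. So $\ell(y)=0$ gives $\|\ell\circ T_\lambda\|\lesssim|F(\lambda)|/\sigma$. The continuous function $|F(\lambda)|+\|\ell\circ T_\lambda\|$ has no zero in $\mathbb C$, because $\ell\ne0$. Hence $|F|\gtrsim\sigma$ on bounded subsets of $\Pi$, and $(F_\rho)$ follows.

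For large $\lambda\in\Pi$, write $y=E_z*g+\alpha_0e_0+\alpha_1e_1$. We have
$$\|\alpha_0e_0+\alpha_1e_1\|\asymp r^{-1/2}(|\alpha_0|+|\alpha_1|)$$
and $\sigma\lesssim r^2$, so $|\alpha_0|+|\alpha_1|\lesssim r^{1/2}\|g\|/\sigma$. Now $\ell(y)=0$ and \eqref{pot} give
$$\|E_z*\ell\|_{L^2(0,\pi)}\lesssim r^{1/2}|G^\ell(z)|/\sigma.$$
By \eqref{tail}, the same bound holds outside the interval. Adding the two bounds proves $(K_\rho)$.

(iii)$\Rightarrow$(i). An adapted $b_0$ exists by Lemma \ref{l2}. Take any such $b_0$ and define $b$ by \eqref{w}. By Lemma \ref{l3} and $(F_\rho)$, the resolvent exists on $\Pi$. The theorem of Gomilko \cite{G} and Shi and Feng \cite{SF} says the following. A closed, densely defined operator in a Hilbert space, whose resolvent $R(\lambda)$ exists on $\Pi$, generates a $C_0$-semigroup bounded by $Ce^{-\rho t}$ if and only if, for every $g$,
\begin{equation}\label{GSF}
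\sup_{\sigma>0}\ \sigma\int_{\Re\lambda=\sigma-\rho}\big(\|R(\lambda)g\|^2+\|R(\lambda)^*g\|^2\big)\,|d\lambda|<\infty .
\end{equation}
We verify this for $R_b$, using the elementary bound
\begin{equation}\label{poisson}
\sigma\int_{\Re\lambda=\sigma-\rho}\frac{|d\lambda|}{|\lambda-\mu|^2}\le\pi\qquad(\mu\notin\Pi).
\end{equation}
The zeros of $\Delta_b$ on $\partial\Pi$ are simple. So, by \eqref{cramer} and \eqref{poisson}, any bounded part of $\Pi$ makes a bounded contribution to \eqref{GSF}.

For large $\lambda\in\Pi$ we have $R_b=R^{(1)}+R^{(2)}$, where
\begin{equation}\label{res}
\begin{aligned}
R^{(1)}g&=E_z*g-\frac{b(E_z*g)}{D_b}\big(\ell(e_1)e_0-\ell(e_0)e_1\big),\\
R^{(2)}g&=\frac{\ell(E_z*g)}{D_b}\big(b(e_1)e_0-b(e_0)e_1\big).
\end{aligned}
\end{equation}
By \eqref{pot} and \eqref{adapt}, $\|R^{(1)}\|\lesssim r^{-2}\asymp|\lambda+\rho|^{-1}$, so \eqref{poisson} handles this term. By \eqref{tail} and \eqref{adapt}, $|G^b|/|D_b|\lesssim1/|G^\ell|$. Together with \eqref{Q}, this gives
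\begin{equation}\label{R2}
\begin{aligned}
\|R^{(2)}g\|&\lesssim\frac1{r^2|Q|}\,\frac{|\ell(E_z*g)|}{W_\ell(r)},\\
\|R^{(2)*}g\|&\lesssim\frac1{r^2|Q|}\,r^{1/2}\big(|\langle g,e_0\rangle|+|\langle g,e_1\rangle|\big).
\end{aligned}
\end{equation}
Lemma \ref{l4} applies to $\ell$, by $(K_\rho)$ on the real axis. It also applies to the evaluations at $0$ and $\pi$. For these, $|n(E_z*\bar g)|/W_n(r)$ is a constant multiple of $r^{1/2}|\langle g,e_0\rangle|$ and $r^{1/2}|\langle g,e_1\rangle|$, respectively. In view of \eqref{bessel} and \eqref{R2}, it suffices to prove that
\begin{equation}\label{block}
\sigma\int_{\Re\lambda=\sigma-\rho,\ z\in Z_j}\frac{|d\lambda|}{r^4|Q|^2}\lesssim1,
\end{equation}
uniformly in $\sigma>0$ and in large $j$.

For $\omega\in\Omega$, the point $\lambda_\omega=e^\omega-\rho$ lies outside $\Pi$. If $|s-\omega|\le1$, then $|\lambda-\lambda_\omega|\lesssim r^2|s-\omega|$. Hence \eqref{div} gives
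$$\frac1{r^4|Q|^2}\lesssim\frac1{|\lambda+\rho|^2}+\sum_{\omega\in\Omega,\ |s-\omega|\le1}\frac1{|\lambda-\lambda_\omega|^2}.$$
As $z$ ranges over $Z_j$, the number of points $\omega$ that occur is bounded independently of $j$. So \eqref{block} follows from \eqref{poisson}.

It remains to check that the domain is dense. For real $\lambda\to\infty$ we have $|Q|\gtrsim1$, so $\lambda R_b(\lambda)g$ stays bounded. By the resolvent identity, any weak limit point $g_*$ satisfies $R_b(\mu)g_*=R_b(\mu)g$. Thus $g=g_*$, and $g_*$ lies in the closure of $\mathcal D(\A_b)$.
\end{proof}

For the nonlinear equation we need smoothing, and we first determine when an analytic closed loop is available.

\begin{theorem}\label{t2}
Let $\ell$ be any condition and let $c,\rho\in\R$.
\begin{itemize}
\item[(a)] There is a condition $b$ for which $\A_b$ generates an analytic semigroup with growth bound less than $-\rho$ if and only if $(P)$ holds and $F$ has no zero in $\overline\Pi$. In this case \eqref{w} gives such a $b$ for every adapted $b_0$.
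\item[(b)] Assume the criterion in (a), $\rho\ge0$ and \eqref{f}, and take $b$ from \eqref{w}. Then there are $C,\delta>0$ such that, for real $y_o$ with $\|y_o\|\le\delta$, problem \eqref{eq} has a global mild solution $y\in C([0,\infty);L^2)$ satisfying \eqref{decay}. For a suitable $q>2$ and $\gamma=\frac14-\frac1{2q}$, it is the only mild solution in $C((0,\infty);L^q)$ with $t^\gamma\|y(t)\|_q\to0$ as $t\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that such a $b$ exists. Fixed modes are eigenvalues, so none lies in $\overline\Pi$. Analyticity gives $\|R_b(\lambda)\|\lesssim r^{-2}$ for large $\lambda$ with $\Re\lambda\ge c$. The proof of $(K_\rho)$ above, with $r^2$ in place of $\sigma$, then gives $(P)$.

Conversely, $(P)$ says that $|Q|\gtrsim1$ for large $\lambda$ with $\Re\lambda\ge c$. A fixed translation of $\lambda$ changes $s$ by $o(1)$, and $Q'$ is bounded. So $|Q|\gtrsim1$ for all large $\lambda\in\overline\Pi$. In particular $(K_\rho)$ holds, and Theorem \ref{t1} applies. From \eqref{cramer}, Lemma \ref{l3} and the bounds on \eqref{res} we get $\|R_b(\lambda)\|\lesssim(1+|\lambda|)^{-1}$ on $\overline\Pi$. By the Neumann series, this bound extends to a sector of half-angle greater than $\pi/2$ with vertex to the left of $-\rho$. This proves (a).

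(b) Lemma \ref{l4} applies to $\ell$. It applies also to $b$, by \eqref{adapt} and $|D_b|\le|G^b||G^\ell|$. Choose $p\in(1,2)$ so close to $2$ that \eqref{lp} holds for both and $q:=mp>2$. With $\theta=\frac1{2p}-\frac14$ we have
\begin{equation}\label{exp}
\theta+m\gamma=\frac{m-1}4\le1,\qquad m\gamma<1,\qquad\theta+\gamma<1 .
\end{equation}
Young's inequality gives $\|E_r*g\|\lesssim r^{2\theta-2}\|g\|_p$. With \eqref{res} and \eqref{lp}, it follows that $\|R_b(\lambda)g\|\lesssim\lambda^{\theta-1}\|g\|_p$ for large real $\lambda$.

Let $S(t)=e^{t\A_b}$. For small $t$ we write $S(t)=(t^{-1}-\A_b)S(t)R_b(t^{-1})$ and obtain $\|S(t)g\|\lesssim t^{-\theta}\|g\|_p$. Thus $S(t)$ extends to $L^p$ for $t>0$. The graph norm of $\A_b$ is equivalent to the $H^2$ norm, and $\|y\|_q\lesssim\|y\|^{1-\gamma}\|y\|_{H^2}^\gamma$. So there is $\rho_1>\rho$ such that, for all $t>0$,
\begin{equation}\label{smooth}
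t^\theta\|S(t)\|_{L^p\to L^2}+t^\gamma\|S(t)\|_{L^2\to L^q}+t^{\theta+\gamma}\|S(t)\|_{L^p\to L^q}\lesssim e^{-\rho_1t}.
\end{equation}

A mild solution is a solution of
$$y=S(\cdot)y_o+\mathcal Ny,\qquad \mathcal Ny(t)=\int_0^tS(t-\tau)f(\tau,\cdot,y(\tau))\,d\tau.$$
Let $Y$ be the Banach space of real $y\in C((0,\infty);L^q)$ such that $t^\gamma\|y(t)\|_q\to0$ as $t\to0$ and
$$\|y\|_Y:=\sup_{t>0}t^\gamma e^{\rho t}\|y(t)\|_q<\infty.$$
By \eqref{smooth} and the density of $\mathcal D(\A_b)$, the function $S(\cdot)y_o$ belongs to $Y$ and has norm $\lesssim\|y_o\|$. By \eqref{f} and H\"older's inequality,
$$\|f(\tau,\cdot,y)-f(\tau,\cdot,\tilde y)\|_p\lesssim(\|y\|_q+\|\tilde y\|_q)^{m-1}\|y-\tilde y\|_q .$$
For $\kappa\in\{0,\gamma\}$, consider
$$t^\kappa\int_0^t(t-\tau)^{-\theta-\kappa}e^{-(\rho_1-\rho)(t-\tau)}\tau^{-m\gamma}\,d\tau.$$
This is $O(t^{1-\theta-m\gamma})$ for $t\le1$ and $O(t^{\kappa-m\gamma})$ for $t\ge1$, so it is bounded by \eqref{exp}. Since $e^{-m\rho\tau}\le e^{-\rho\tau}$, we obtain
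\begin{gather*}
\|\mathcal Ny-\mathcal N\tilde y\|_Y\lesssim(\|y\|_Y+\|\tilde y\|_Y)^{m-1}\|y-\tilde y\|_Y,\\
e^{\rho t}\|\mathcal Ny(t)\|\lesssim\|y\|_Y^m .
\end{gather*}
These estimates also hold with the suprema restricted to $(0,T)$. In that form they show that $\mathcal N$ maps $Y$ into $Y\cap C([0,\infty);L^2)$, with $\mathcal Ny(0)=0$.

For small $\|y_o\|$, the contraction principle now gives a solution with $\|y\|_Y\lesssim\|y_o\|$, and \eqref{decay} follows. Two solutions in the stated class agree near $t=0$, by the Lipschitz estimate on a short interval. They agree afterwards by the singular Gronwall lemma.
\end{proof}

We close the section with the case in which the controller can act through the value at an endpoint, as in \cite{M1}.

\begin{corollary}\label{c1}
Suppose that $dh_4$ has an atom at $\pi$, or that $dh_4=0$ and $dh_3$ has an atom at $\pi$. Then $(P)$ holds, and a $\rho$-stabilizer exists if and only if $(F_\rho)$ holds. In Theorems \ref{t1} and \ref{t2} the controller can be taken as
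$$y(t,0)=\int_0^\pi w(x)y(t,x)\,dx,$$
with $w$ given by \eqref{w} for $b_0(y)=y(0)$. The same holds with the endpoints exchanged.
\end{corollary}

\begin{proof}
Let $j=1$ in the first case and $j=0$ in the second. Then $|\hat\ell(\xi)|\lesssim(1+|\xi|)^j$, so $W_\ell\lesssim r^{j-3/2}$. Also $|\ell(e_0)|\lesssim r^j$. By dominated convergence, $z^{-j}\ell(e_1)$ tends to the mass of the atom, uniformly for $|\arg z|\le\pi/3$. This gives $(P)$ and $(K_\rho)$. For $b_0(y)=y(0)$ we have $W_{b_0}\asymp r^{-3/2}$ and $D_{b_0}=\ell(e_1)-e^{-\pi z}\ell(e_0)$. So $b_0$ is adapted.
\end{proof}

\section{Examples of nonlocal boundary conditions}

For $z\ne0$, the number $c+z^2$ is a fixed mode exactly when $\ell(e^{zx})=\ell(e^{-zx})=0$. The number $c$ is one exactly when $\ell(1)=\ell(x)=0$.

\medskip\noindent 1) \emph{The conditions of \cite{M1}.} Corollary \ref{c1} applies to
$$\ell_\pm(y)=y'(\pi)\pm y'(0)+\alpha y(\pi).$$
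A fixed mode with $z\neq0$ satisfies $(\alpha+z)e^{\pi z}=\mp z$ and $(\alpha-z)e^{-\pi z}=\pm z$. Multiplying these gives $\alpha=0$. Also $\ell_\pm(1)=\alpha$. So for every real $\alpha\ne0$ all rates are attained, for the linear equation and locally for the semilinear one.

For $\alpha=0$ we have $F=(z\sinh\pi z,\ \cosh\pi z\pm1)$. The fixed modes are simple. They are $c-(2k+1)^2$ for $\ell_+$ and $c-4k^2$ for $\ell_-$, where $k=0,1,\dots$. Thus a $\rho$-stabilizer exists exactly when $\rho\le1-c$ and $\rho\le-c$, respectively. In particular, $\alpha=0$ must be excluded from the first example in \cite[Section 3]{M1}.

For $\ell(y)=y(\pi)-\alpha\int_0^\pi y\,dx$, the equations are $(z-\alpha)e^{\pi z}=-\alpha$ and $(z+\alpha)e^{-\pi z}=\alpha$. They force $z=0$. The numbers $\ell(1)=1-\alpha\pi$ and $\ell(x)=\pi(1-\alpha\pi/2)$ do not vanish together. So all rates are attained, for every real $\alpha$.

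\medskip\noindent 2) \emph{Multipoint conditions.} Let
$$\ell(y)=\sum_i[\alpha_iy'(x_i)+\beta_iy(x_i)]+\langle y,v\rangle,$$
where the sum is finite and nonzero, the $x_i\in[0,\pi]$ are distinct, and $v\in L^2$. Let $j\in\{0,1\}$ be the highest order of derivative present. If a term of order $j$ sits at an endpoint, Corollary \ref{c1} applies.

Otherwise $|G^\ell(r)|=o(r^j)$. On the other hand $W_\ell\asymp r^{j-3/2}$, because the translates of $E_r$, or of $E_r'$, to distinct points are asymptotically orthogonal. So $(K_\rho)$ fails for all $\rho$, and no controller makes the problem well-posed in $L^2(0,\pi)$. This happens for $\ell(y)=y(x_1)$ with $0<x_1<\pi$, the third example in \cite[Section 3]{M1}. That example therefore cannot be stabilized in this space.

\medskip\noindent 3) \emph{A condition for which all two-point controllers fail.} Put
$$k_\tau(x)=x^{-3/4+i\tau}/\Gamma(\tfrac14+i\tau),$$
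whose Laplace transform is $z^{-1/4-i\tau}$. Let $\ell$ have the density $\Re k_1(x)+\Im k_1(\pi-x)$. Then $W_\ell\lesssim r^{-7/4}$ and
$$G^\ell(z)=z^{-1/4}(\cos\log z,\,-\sin\log z)+O(1/r).$$
So $(P)$ holds, and every right half-plane contains only finitely many fixed modes. Theorem \ref{t2} gives an analytic closed loop for each $\rho$ such that $\overline\Pi$ contains none.

Now let $b$ be a nonzero real combination of $y(0)$, $y(\pi)$, $y'(0)$, $y'(\pi)$, plus a real $L^2$ density. Then $r^{-j}G^b(r)$ tends to a nonzero real vector, for $j=0$ or $j=1$. Hence $D_b(r)$ changes sign for arbitrarily large $r$. So $\A_b$ has eigenvalues tending to $+\infty$ and is not a generator.

\medskip\noindent 4) \emph{A condition with no analytic closed loop.} Let $\ell$ have the density $(\cosh\frac\pi4\,k_0-\Re k_1)\mathbf 1_{(0,\pi/2)}$. Then
$$G^\ell(z)=z^{-1/4}\big(\cosh\tfrac\pi4-\cos\log z,\ 0\big)+O(e^{-r/2}),\qquad W_\ell\asymp r^{-7/4}.$$
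The zeros of $\cosh\frac\pi4-\cos t$ are the simple zeros $2\pi k\pm i\pi/4$, $k\in\mathbb Z$. They correspond to points on the line $\Re\lambda=c$. At these points $(P)$ fails, and so does $(K_\rho)$ if $\rho>-c$.

For $|\arg z|\le\pi/4$ we have $|\cosh\frac\pi4-\cos\log z|\gtrsim\Re(z^2)/r^2$. So $(K_\rho)$ holds for $\rho<-c$, and then $(F_\rho)$ holds for sufficiently negative $\rho$. Thus well-posed closed loops exist, none of them is analytic, and for $c\ge0$ none is exponentially stable.

\medskip\noindent 5) \emph{Square integrable densities.} If $\ell(y)=\langle y,v\rangle$ with $v\in L^2$, the initial data must lie in $X=\{v\}^\perp$. Theorem \ref{t1} settles this linear problem too. Fix a real $\lambda_*<-\rho$ and put $\tilde\ell(y)=\ell(Ly-\lambda_*y)$. We claim that the following are equivalent:
\begin{itemize}
\item for some $b$, the part of $\A_b$ in $X$ generates a $C_0$-semigroup on $X$ bounded by $Ce^{-\rho t}$;
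\item $\tilde\ell$ satisfies $(F_\rho)$ and $(K_\rho)$.
\end{itemize}

If $b$ is a $\rho$-stabilizer for $\tilde\ell$, its trajectories satisfy $\frac{d}{dt}\ell(y)=\lambda_*\ell(y)$. So $X$ is invariant, and the restricted semigroup has the required generator.

Conversely, the resolvent on $X$ gives (ii) for $\tilde\ell$ and $g\in X$. The Fourier transform of $\tilde\ell$ is $(c-\lambda_*-\xi^2)\hat\ell$, so $\ell$ and $\tilde\ell$ are linearly independent. Choose $y_*\in H^2$ with $\ell(y_*)=1$ and $\tilde\ell(y_*)=0$. Then $(\lambda_*-L)y_*\in X$; let $y$ be the solution for this right side. The function $(y_*-y)/(\lambda-\lambda_*)$ solves the problem for $g=y_*$ and has norm $\lesssim1/\sigma$. So (ii) holds for all $g$, and the claim follows.

For the mass condition $\int_0^\pi y\,dx=0$, Corollary \ref{c1} applies to $\tilde\ell$. The fixed modes of $\ell$ are $c-4k^2$, $k\ge1$, and they are simple. Hence the attainable rates on $X$ are exactly $\rho\le4-c$.

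\section{Conclusions}

For the linear equation with constant $c$, conditions $(F_\rho)$ and $(K_\rho)$ decide the stabilization problem of \cite{M1} for every nonzero prescribed functional and every rate, including the limiting rate when there is one. The controller has a high-frequency part, which secures well-posedness, and the explicit finite-dimensional part \eqref{w}. Under $(P)$, for $\rho\ge0$ and in the absence of fixed modes in $\overline\Pi$, it also locally stabilizes the semilinear equation \eqref{eq}--\eqref{f}. We have not treated the semilinear equation when $(P)$ fails, nor estimated how the constants depend on $\rho$.

\end{document}
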